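# Elementary Convergence Analysis for Learned Sparse Projectors via Averaged Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

LSP-Offload (Chen et al. 2025) compresses gradients with sparse projectors and checks their relative error on a subsample. Its convergence proof combines two applications of a matrix Chernoff bound, a union bound over the iterations, and an external theorem on biased gradient descent.

We give a proof that uses none of these. The compression error is linear in the gradient, so averaging the check bounds the error on the full gradient in one line. A short moment count extends the result to the spectral norm and to checks that may fail. Both arguments recover the claimed rate and error floor, with a sample size independent of the number of iterations. The original proof relies on three unstated conventions. We state them, and show that the theorem is false if any one is dropped.

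## 1 Introduction

Offloading the optimizer to the CPU lets a small GPU fine-tune a large model, but moving the gradients is expensive. LSP-Offload reduces this cost by sending only a projection of each gradient. It accepts a projector if its relative error on a subsampled gradient is at most $\alpha$.

Theorem 1 of Chen et al. (2025) says that this check suffices for convergence. In the notation of Section 4, it takes stepsize $1/L$ and subsamples of size $O\big(\frac{\gamma^2}{\beta^2}\log\frac{(m+n)T}{\delta}\big)$. It asserts that, with probability $1-\delta$,

$$
T=O\!\left(\frac{LF}{\epsilon(1-2c^2\alpha^2)}\right)
\quad\text{steps give}\quad
\min_t\mathbb E\|\nabla f(W_t)\|_F^2
=O\!\left(\epsilon+\frac{2c^2(1+\alpha)^2\beta^2}{1-2c^2\alpha^2}\right). \tag{1}
$$

The original proof shows that every subsample is accurate with high probability. Our observation is that the check can simply be averaged. Let $b$ be the linear error map, $G$ the full gradient, and $\hat G$ a mean of $N$ sampled gradients. Then

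$$
\|b(G)\|_F^2\le \mathbb E\|b(\hat G)\|_F^2\le\alpha^2\,\mathbb E\|\hat G\|_F^2\le\alpha^2\big(\|G\|_F^2+\gamma^2/N\big).
$$

Summing the smoothness inequality finishes the proof.

This paper contributes the following.

- We prove (1) for the Frobenius check that the algorithm performs. The proof needs no concentration inequality and no assumption that the bias is bounded or sparse (Theorem 1).
- We prove (1) from first principles for either the Frobenius or the spectral norm, with a tail bound that allows checks to fail (Theorem 2).
- We give a counterexample for each unstated convention, and a small change to the algorithm that makes (1) valid with sampled steps and fitted projectors.

## 2 Background and Related Work

**Biased gradient descent.** The relative error model is classical (Polyak 1987). Hu, Seiler, and Lessard (2017) measure the error against a sampled gradient. Chen et al. use the theorem of Ajalloeian and Stich (2020). We need only the standard one-step inequality behind that theorem, which also appears in Li et al. (2021, Lemma 2), and we reprove it. Averaging a relative error bound is routine for contractive compressors (see Stich and Karimireddy 2019). Here we combine it with linearity of the error, a property that Chen et al. also record.

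**Subspace methods.** The closest work is Chen et al. (2025), and we know of no other proof of their theorem. The triangle inequality step in our Theorem 2 is theirs. He et al. (2025) show that GaLore can fail when its subspace is fitted to gradient noise. Our Example 3 has a similar cause.

**Sums of random matrices.** The usual proofs of matrix Chernoff bounds use the Golden–Thompson inequality or Lieb's concavity theorem. A uniform bound on the summands allows a plain count instead. This is Khintchine's even-moment argument, applied to traces by Tomczak-Jaegermann (1974). Tropp (2015) gives sharper estimates. We claim no novelty for the count.

## 3 Motivation

The original proof uses three conventions that its statement omits.

**Exact steps.** The printed recursion steps along a single sampled gradient. The proof applies the theorem of Ajalloeian and Stich without its noise term, so it analyzes steps along the projected full gradient. For single samples, (1) is false (Example 1).

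**One norm.** The algorithm checks the Frobenius norm, the norm defining $\gamma$ is unspecified, and the proof treats both as spectral. With a Frobenius check and a spectral $\gamma$, (1) is false (Example 2).

**Fresh samples.** The proof treats the projector as fixed when the subsample is drawn. If the projector may depend arbitrarily on that subsample, (1) is false (Example 3).

We therefore prove the theorem under these conventions. We cover both choices of norm, and we also allow sampled steps by keeping the missing noise term.

## 4 Approach

### 4.1 Setting

Let $f=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}f_x$ on $\mathbb R^{m\times n}$, with $f^*=\inf f>-\infty$. We assume that $f$ is $L$-smooth:

$$
f(V)\le f(W)+\langle\nabla f(W),V-W\rangle+\tfrac L2\|V-W\|_F^2 .
$$

Put $F_0=f(W_0)-f^*$ and $F=\mathbb EF_0$.

**Definition 1 (Estimation bias).** For projectors $P_t\in\mathbb R^{m\times d}$ and $Q_t\in\mathbb R^{n\times d}$, let
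$$A_t(X)=P_tP_t^\top XQ_tQ_t^\top,\qquad b_t(X)=A_t(X)-X.$$

In LSP-Offload each projector has $r$ nonzero entries per row. Our proofs use only that $b_t$ is linear.

**The iteration.** For $t=0,\dots,T-1$, let $G_t=\nabla f(W_t)$. Write $\mathbb E_t$ for expectation given the past, including $W_t,P_t,Q_t$. The check gradient $\hat G_t$ is the mean of $\nabla f_x(W_t)$ over $N$ draws that are conditionally independent and uniform on $\mathcal D$. The update is

$$
W_{t+1}=W_t-\tfrac1LA_t(g_t),\qquad\text{where}\quad \mathbb E_tg_t=G_t,\quad \mathbb E_t\|A_t(g_t-G_t)\|_F^2\le\sigma^2 .
$$

*Exact steps* means $g_t=G_t$ and $\sigma=0$. Below, $\|\cdot\|$ is either the Frobenius norm throughout or the spectral norm throughout.

**Assumption 1 (Effectiveness of the subspace).** Every check passes, that is, $\|b_t(\hat G_t)\|\le\alpha\|\hat G_t\|$ for all $t$.

**Assumption 2 (Bounded bias).** For all $W,x,t$, (a) $\|\nabla f_x(W)\|\le\gamma$ and (b) $\|b_t(\nabla f_x(W))\|\le\gamma$.

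**Assumption 3 (Sparse bias).** There is $c\ge1$ with $2c^2\alpha^2<1$ such that $\|b_t(\nabla f(W))\|_F\le c\|b_t(\nabla f(W))\|$ for all $W,t$.

Chen et al. state Assumption 3 with a strict inequality and the spectral norm on the right. Their version forces $c>1$ and implies ours for either norm.

### 4.2 Convergence Analysis

The first theorem comes from averaging the check. All proofs are in the appendix.

**Theorem 1.** *Suppose Assumptions 1 and 2(a) hold in the Frobenius norm, with $\alpha<1$. For all $N,T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_F^2\le\frac{2LF/T+\alpha^2\gamma^2/N+\sigma^2}{1-\alpha^2}. \tag{2}
$$

*For exact steps, (2) also holds almost surely, with the expectation removed and $F_0$ in place of $F$.*

With fresh samples, it is a strong requirement that every check passes. The second theorem also covers runs in which the checks merely happen to pass. Its key point is that descent depends only on the time average of the squared sampling errors. One moment of that average suffices, so no union bound is needed.

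**Theorem 2.** *Suppose Assumptions 2 and 3 hold in either norm. Let $\beta>0$, $0<\delta<1$, and*

$$
p=\Big\lceil\log\frac{m+n}{\delta}\Big\rceil,\qquad N\ge\frac{4e\,p\,\gamma^2}{\beta^2}.
$$

*(i) For exact steps, with probability at least $1-\delta$, either some check fails or*

$$
\frac1T\sum_{t<T}\|G_t\|_F^2\le\frac{2LF_0/T+2c^2(1+\alpha)^2\beta^2}{1-2c^2\alpha^2}. \tag{3}
$$

*(ii) Under Assumption 1, (3) holds in expectation, with $\sigma^2$ added to the numerator if the steps are sampled.*

**Remark 1 (The original theorem).** Take Assumptions 1–3, exact steps, and $T\ge LF/(\epsilon(1-2c^2\alpha^2))$. A minimum is at most an average, so Theorem 2(ii) gives

$$
\min_{t<T}\mathbb E\|G_t\|_F^2\le2\epsilon+\frac{2c^2(1+\alpha)^2\beta^2}{1-2c^2\alpha^2},
$$

which is (1). For fixed $W_0$, part (i) gives the same bound on $\min_t\|G_t\|_F^2$ with probability $1-\delta$. In the Frobenius norm, Theorem 1 gives both conclusions once $N\ge\gamma^2/\beta^2$, the second with probability one.

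Chen et al. display a constant $8/3$ inside their $O(\cdot)$ for the sample size. To use exactly that constant, apply Theorem 2 with $10\beta^2$ in place of $\beta^2$. This changes only the implied constant in (1).

**Remark 2 (Stepping along the check gradient).** Suppose the algorithm takes $g_t=\hat G_t$, Assumptions 1 and 2(a) hold in the Frobenius norm, and $2\alpha^2<1$. With $N$ as in Theorem 2, (3) holds with $c=1$, both in expectation and with probability $1-\delta$. Here the draws need only be independent and uniform given $W_t$, and the projector may be fitted to them.

## 5 Evaluation

Table 1 compares what each proof needs to reach (1).

| | Chen et al. | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Norm of the check | spectral | Frobenius | either |
| Sampling tool | matrix Chernoff | variance of a mean | counting pairings |
| Theorems imported | two | none | none |
| Union bound over steps | yes | no | no |
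| Assumption 2(b) | used | unused | used |
| Assumption 3 | used | unused | $c=1$ for Frobenius |
| Order of $N\beta^2/\gamma^2$ | $\log\frac{(m+n)T}\delta$ | $1$ | $\log\frac{m+n}\delta$ |

*Table 1: Ingredients and sample sizes.*

## 6 Limitation

The printed statement is false without the conventions of Section 3, so we do not prove it in that literal form. Fitting the projector to the check sample is covered only for the variant in Remark 2. Like the original analysis, ours concerns plain gradient steps with a check at every iteration. It does not cover Adam, and it does not show that a projector passing the check can be found.

## 7 Conclusion

For the Frobenius check, the convergence bound for learned sparse projectors follows from Jensen's inequality, the variance of a mean, and a telescoping sum. The spectral and high-probability versions need only an elementary moment count and Markov's inequality in addition.

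## Appendix

### A. Proof of Theorem 1

**Lemma 1 (Descent).** *If $W_{t+1}=W_t-U_t/L$ for arbitrary matrices $U_t$, then*

$$
\sum_{t<T}\|G_t\|_F^2\le2LF_0+\sum_{t<T}\|U_t-G_t\|_F^2 .
$$

*Proof.* Smoothness gives

$$
2L\big(f(W_{t+1})-f(W_t)\big)\le\|U_t\|_F^2-2\langle G_t,U_t\rangle=\|U_t-G_t\|_F^2-\|G_t\|_F^2 .
$$

Sum over $t$ and use $f(W_T)\ge f^*$. ∎

In our iteration $U_t-G_t=b_t(G_t)+A_t(g_t-G_t)$. The last term vanishes for exact steps. In general it has conditional mean zero, so

$$
\mathbb E_t\|U_t-G_t\|_F^2\le\|b_t(G_t)\|_F^2+\sigma^2. \tag{4}
$$

*Proof of Theorem 1.* By linearity, $b_t(G_t)=\mathbb E_t\,b_t(\hat G_t)$. Jensen's inequality, Assumption 1, and the variance of a mean of $N$ independent terms give, in that order,

$$
\|b_t(G_t)\|_F^2\le\mathbb E_t\|b_t(\hat G_t)\|_F^2\le\alpha^2\,\mathbb E_t\|\hat G_t\|_F^2\le\alpha^2\|G_t\|_F^2+\frac{\alpha^2\gamma^2}N .
$$

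For exact steps, insert this in Lemma 1, move $\alpha^2\sum_t\|G_t\|_F^2$ to the left, and divide by $(1-\alpha^2)T$. For sampled steps, first take expectations in Lemma 1 and use (4). ∎

### B. Proof of Theorem 2

**Lemma 2 (Even moments of a mean).** *Let $X_1,\dots,X_N$ be i.i.d. $m\times n$ matrices with $\|X_i\|\le\gamma$ and average $\bar X$. For either norm and every integer $p\ge1$,*

$$
\mathbb E\|\bar X-\mathbb E\bar X\|^{2p}\le\min(m,n)\,\big(4p\gamma^2/N\big)^p .
$$

*Proof.* Writing a matrix as one long row turns its Frobenius norm into a spectral norm, so it suffices to treat the spectral norm. By transposing, assume $m\le n$.

Take an independent copy $(X_i')$ of $(X_i)$, and put $Y_i=X_i-X_i'$ and $S=\sum_iY_i$. Jensen's inequality over the copy gives

$$
N^{2p}\,\mathbb E\|\bar X-\mathbb E\bar X\|^{2p}
\le\mathbb E\|S\|^{2p}\le\mathbb E\operatorname{tr}\big[(SS^\top)^p\big]
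=\sum_{i_1,\dots,i_{2p}}\mathbb E\operatorname{tr}\big[Y_{i_1}Y_{i_2}^\top\cdots Y_{i_{2p-1}}Y_{i_{2p}}^\top\big].
$$

Changing the sign of one $Y_i$ preserves the joint law. Hence a term vanishes unless every index occurs an even number of times. Each remaining sequence arises by pairing the $2p$ positions and giving each pair an index. There are at most $1\cdot3\cdots(2p-1)\,N^p\le(pN)^p$ such sequences, by the AM–GM inequality. Each contributes at most $m(2\gamma)^{2p}$. ∎

*Proof of Theorem 2.* Put

$$
z_t=\max\big\{\|\hat G_t-G_t\|,\ \|b_t(\hat G_t)-b_t(G_t)\|\big\},\qquad Z=\frac1T\sum_{t<T}z_t^2 .
$$

If check $t$ passes, then

$$
\|b_t(G_t)\|\le\alpha\|\hat G_t\|+z_t\le\alpha\|G_t\|_F+(1+\alpha)z_t .
$$

Assumption 3 then gives

$$
\|b_t(G_t)\|_F^2\le2c^2\alpha^2\|G_t\|_F^2+2c^2(1+\alpha)^2z_t^2. \tag{5}
$$

So for exact steps, whenever all checks pass, Lemma 1 gives (3) with $Z$ in place of $\beta^2$.

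Given the past, $\hat G_t$ and $b_t(\hat G_t)$ are each a mean of $N$ i.i.d. matrices of norm at most $\gamma$. By convexity, Lemma 2, and the choice of $N$ and $p$,

$$
\mathbb EZ^p\le\frac1T\sum_{t<T}\mathbb Ez_t^{2p}\le2\min(m,n)\Big(\frac{4p\gamma^2}N\Big)^p\le(m+n)e^{-p}\beta^{2p}\le\delta\beta^{2p}.
$$

Markov's inequality gives $\Pr(Z>\beta^2)\le\delta$, which proves (i). Also $\mathbb EZ\le(\mathbb EZ^p)^{1/p}\le\beta^2$. Taking expectations in Lemma 1 and using (4) and (5) proves (ii). ∎

*Proof of Remark 2.* Take $z_t=\|\hat G_t-G_t\|_F$, which does not involve the projector. Since $U_t=\hat G_t+b_t(\hat G_t)$, we have $\|U_t-G_t\|_F\le\alpha\|G_t\|_F+(1+\alpha)z_t$. Square, apply Lemma 1, and bound $Z$ as above. ∎

### C. Counterexamples

These examples justify Section 3 and are not used in the proofs.

Let $h_a$ be the 1-smooth function with $h_a(0)=0$ and $h_a'(s)=\max(-a,\min(s,a))$. In each example $f(W)=h_a(s)$ for one entry $s$ of $W$, and $s_0=a\le1$. We take $L=c=1$, $\alpha=\delta=\frac12$, and $\gamma=4$. Assumption 3 holds because $b_t(\nabla f)$ has rank at most one in each case.

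Choose $\epsilon=\beta^2=N^{-3/4}$. The dimensions are polynomial in $N$, so the sample size required for (1) is $O(N^{3/4}\log N)$, which is below $N$ for large $N$. Then (1) promises a bound $O(N^{-3/4})$. In each example, however, $|s_t|=a$ for all $t$, so $\|G_t\|_F^2=a^2\ge N^{-1/2}$.

**Example 1 (Single-sample steps).** Take $m=n=a=1$, $\mathcal D=\{\pm1\}$, $f_x(s)=h_1(s)+xs$, and $P_t=Q_t=1$. The bias is zero, but a step along $\nabla f_{x_t}$ gives $s_{t+1}=-x_t$.

To meet the strict form of Assumption 3, add a second row $w$ with loss $\arctan w$. Take $P_tP_t^\top=\operatorname{diag}(1,\frac34)$ and $c=1.1$. The bias is now nonzero, every check still passes, and $s_t$ is unchanged.

**Example 2 (Mixed norms).** Take $a=1$, $N$ odd, $m=n=4N^2+1$, and $\mathcal D=\{\pm1\}^{4N^2}$. Index entries from zero, and let

$$
f_x(W)=h_1(W_{00})+\sum_{i\ge1}x_iW_{ii},\qquad P_t=\operatorname{diag}(\sqrt2,1,\dots,1),\qquad Q_t=I.
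$$

Assumption 2 holds in the spectral norm. Since $N$ is odd, $|(\hat G_t)_{ii}|\ge1/N$ for $i\ge1$, so $\|\hat G_t\|_F\ge2$. As $\|b_t(\hat G_t)\|_F\le1$, every Frobenius check passes. Exact steps give $s_{t+1}=-s_t$ for $s=W_{00}$.

**Example 3 (Fitted projectors).** Take $n=1$, $W=(s,y)\in\mathbb R\times\mathbb R^{2N}$, $\mathcal D=\{1,\dots,2N\}$, $a=N^{-1/4}$, and

$$
f_x(W)=h_a(s)+y_x-\frac1{2N}\sum_jy_j .
$$

Suppose $|s_t|=a$. After drawing the subsample, choose $u\in\{\pm1\}^{2N}$ with sum zero and $u_x=1$ for every drawn $x$. Put $v=(1,-s_tu)$. Choose projectors with $d=r=m$ such that $P_tP_t^\top=I+vv^\top$ and $Q_tQ_t^\top=1$. Then

$$
b_t(\nabla f_x(W))=\big(h_a'(s)-s_tu_x\big)\,v .
$$

At $W_t$ this vanishes for every drawn $x$, so the check passes. Its norm is always at most $2a\sqrt{1+2Na^2}<4$, so Assumption 2 holds. The first entry of $A_t(G_t)$ is $2s_t$, so an exact step gives $s_{t+1}=-s_t$.
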